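\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CI}{\mathcal{CI}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\bm{X}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\br}{\bm{r}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bGamma}{\bm{\Gamma}}
\DeclareMathOperator{\Av}{Av}
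\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\FDP}{FDP}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Confidence intervals with unknown covariance]{Confidence Intervals in Generalized Linear Models with Unknown Covariance and More Coefficients than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct confidence intervals of average length $O(n^{-1/2})$ for the $p$ coefficients of a generalized linear model (GLM) when $p/n$ has an arbitrary positive limit and the covariance of the features is unknown. No sparsity is assumed. For $p>n$, the moment-based intervals of Sawaya, Uematsu and Imaizumi require standard Gaussian features and an asymmetric link. Ours allow any well-conditioned sub-Gaussian design, as well as symmetric links. Take any bounded estimator and any partition of the coordinates into blocks whose sizes diverge, however slowly. In almost every block, the intervals asymptotically cover exactly the nominal proportion of the coefficients, and they are as short as intervals calibrated with the true coefficients. In the isotropic Gaussian setting they reduce to the earlier intervals. We prove that the averaging cannot be removed: if $p/n\to\kappa>1$ and the blocks have bounded size, all intervals of average length $O(n^{-1/2})$ undercover a positive fraction of the blocks for some covariance close to the identity. The method also controls the false discovery proportion.
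\end{abstract}

\maketitle

\section{Introduction}

Let a feature vector $\bX\in\R^p$ and a response $Y$ satisfy the generalized linear model (GLM)
\begin{equation}\label{eq:model}
\E[Y\mid\bX]=g(\bX^\top\bbeta),
\end{equation}
with a known increasing function $g$ and an unknown deterministic vector $\bbeta$. We observe $n$ independent copies of $(\bX,Y)$, and $p/n\to\kappa\in(0,\infty)$. In this regime $\bbeta$ cannot be estimated consistently. A typical coefficient, the bias of its estimator and the standard error are all of order $n^{-1/2}$, so a confidence interval must account for the bias.

Sawaya, Uematsu and Imaizumi \cite{SUI} do so by estimating the signal strength from moments of $Y$ and solving a state evolution (SE) system. Their main theorem gives asymptotically exact coverage for Gaussian features and asymmetric links. When $\kappa\ge1$, it also requires the covariance $\bSigma$ of $\bX$ to be the identity. Under that condition the bias of a ridge-penalized estimator is a multiple of $\bbeta$, and one scalar corrects it. For a general $\bSigma$, the bias is an unknown vector that depends on both $\bbeta$ and $\bSigma$.

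In this paper we determine how much of that theorem survives when $\bSigma$ is unknown. We do not try to remove the bias of each coordinate. We estimate the \emph{distribution} of the estimation errors inside small groups of coordinates, using a vanishing fraction of the sample. The results are the following.
\begin{itemize}
\item For every $\kappa\in(0,\infty)$ we obtain intervals of average length $O(n^{-1/2})$ with asymptotically exact coverage in almost every block of coordinates (Theorem \ref{thm:CI}). The block size may diverge arbitrarily slowly, and the blocks may depend on the data. The design is sub-Gaussian with an unknown law, the link may be symmetric, and only the conditional mean \eqref{eq:model} is modelled. In the isotropic setting of \cite{SUI} we recover their interval, with its length and its coordinatewise coverage (Corollary \ref{cor:iso}).
\item For every $\kappa>1$, divergence of the block size is necessary (Theorem \ref{thm:lower}). In particular, the coordinatewise guarantee cannot be extended to any neighbourhood of $\bSigma=\bI$, even if $o(p)$ coordinates are excused.
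\item Any ranking of the variables can be cut so that the false discovery proportion is controlled with probability tending to one (Corollary \ref{cor:FDP}).
\end{itemize}

\subsection{Related Works and Comparison}

SE-based inference for logistic regression is due to \cite{SC}. It was extended to an arbitrary Gaussian covariance in \cite{ZSC}, in the range $\kappa<1$ where the maximum likelihood estimator exists. The observable adjustments of \cite{Bellec} cover regularized estimators and $\kappa>1$, where they use $\bSigma$. The moment estimators of \cite{CLM} are $\sqrt n$-consistent when $\bSigma$ is known, or when it is unknown and $p/n$ is small enough. For unknown $\bSigma$ and $\kappa>1$, polynomial approximation gives consistent estimators of scalar functionals \cite{KV,CLM}, but not intervals on the $n^{-1/2}$ scale. In the linear model, \cite{LS} replaces knowledge of $\bSigma$ by rotational invariance of the design, and \cite{Lu} studies minimax estimation of one linear functional with unknown $\bSigma$ and $p>n$. Our lower bound concerns a positive fraction of all the coefficients at once. For non-Gaussian designs, \cite{Louart} proves a central limit theorem around the mean of the estimator; the bias remains to be handled. Table \ref{tab} compares the closest results on GLMs.

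\begin{table}[t]
\centering\small
\caption{Intervals of length $O(n^{-1/2})$ for $\kappa>1$, without sparsity.}\label{tab}
\begin{tabular}{l|cccc}
\hline
Method & Design & $\bSigma$ & Symmetric link & Coverage holds for\\
\hline\hline
\cite{SUI} & Gaussian & identity & no & each coefficient of size $O(n^{-1/2})$\\
\cite{Bellec} & Gaussian & known & yes & most normalized coefficients\\
\cite{CLM} & Gaussian & known & yes & each coefficient\\
This paper & sub-Gaussian & unknown & yes & most blocks of diverging size\\
\hline
\end{tabular}
\end{table}

Coverage averaged over many parameters is a familiar criterion \cite{Nychka,SC,AKP}. Averaged over all $p$ coordinates, conservative coverage already follows from Chebyshev's inequality and a bound on $\|\bbeta\|$. What is new here is exact coverage with oracle length, on arbitrarily small diverging blocks, with $\bSigma$ unknown. Functionals of the empirical distribution of the coefficients are studied in \cite{ECF}; we need the joint distribution of the coefficients and their estimates, block by block. The false discovery guarantees for GLMs in \cite{CFJL,DLXL} rest on a known design law, on $p<n$, or on sparsity.

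Several of our tools are borrowed. Trading bias for variance by polynomial approximation when $\bSigma$ is unknown comes from \cite{KV}. Evaluating a polynomial at independent estimators to remove its bias is a standard device; see \cite{KL}. Cancelling Gaussian noise with an imaginary multiple of a difference of replicates is due to \cite{SND}, and was used for density deconvolution in \cite{MS}. The lower bound uses the second-moment method \cite{IS}.

\subsection{SE-Based Confidence Interval: Isotropic Case}\label{sec:SUI}

We record the part of \cite{SUI} that is needed for Corollary \ref{cor:iso}. Let $\bX\sim\cN(\bm0,\bI)$, and let $\hat\bbeta^\lambda$ be their ridge-penalized estimator. Under the hypotheses of their Proposition 4, the SE parameters $\mu,\sigma>0$ have consistent estimators $\hat\mu,\hat\sigma$, and two facts hold. By their Lemma 1, the empirical law of $(\sqrt n\hat\beta_j^\lambda,\sqrt n\beta_j)_{j\le p}$ converges in the $2$-Wasserstein distance to that of $(\mu\bar\beta+\sigma G,\bar\beta)$, with $G\sim\cN(0,1)$ independent of $\bar\beta$. By their Proposition 4, $\sqrt n(\hat\beta^\lambda_j-\hat\mu\beta_j)/\hat\sigma$ is asymptotically standard normal whenever $\sqrt n\beta_j=O(1)$. Hence the interval
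\begin{equation}\label{eq:SUI}
\hat\beta_j^\lambda/\hat\mu\ \pm\ z_{1-\alpha/2}\,\hat\sigma/(\hat\mu\sqrt n)
\end{equation}
has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$ and $\theta_j=\sqrt n\beta_j$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $|\cdot|$ also denotes cardinality and the length of an interval. For a partition of $[p]$ into blocks $B$ and numbers $a_B$, set $\Av a_B=\sum_B(|B|/p)a_B$. Finally, $[y]_T$ is $y$ clipped to $[-T,T]$.

\section{Preliminary}

\subsection{Generalized Linear Model}

Fix a constant $K\ge1$. The method may use $g$ and $K$, and nothing else about the model.

\begin{assumption}\label{asmp}
The observations are i.i.d.\ and satisfy \eqref{eq:model}. Moreover:
\begin{itemize}
\item[(A1)] $n/K\le p\le Kn$, $\bSigma:=\E[\bX\bX^\top]\succeq\bI/K$, and $\E\exp\{(\bw^\top\bX)^2/K\}\le2$ for all unit vectors $\bw$.
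\item[(A2)] $\|\bbeta\|\le K$ and $\E Y^4\le K$.
\item[(A3)] $g(x)=g(0)+\int_0^xg'$, where $g'(x)\le Ke^{K|x|}$ and $\inf_{|x|\le R}g'(x)>0$ for every $R$.
\end{itemize}
\end{assumption}

Let $\cP_n$ be the set of all such laws. The identity, logistic, probit, complementary log-log and exponential links satisfy (A3), as do strictly increasing piecewise linear links with finitely many pieces. The features need not be centered or have independent components.

\subsection{Our Goal}

For intervals $(\CI_j)_{j\le p}$ and a block $B\subset[p]$, define the realized coverage
\[
\mathsf{cov}(B)=\frac1{|B|}\sum_{j\in B}\bm1\{\beta_j\in\CI_j\}.
\]
Given $\alpha\in(0,1)$, we seek intervals of average length $O(n^{-1/2})$ with $\mathsf{cov}(B)\approx1-\alpha$, for blocks that are as small as possible. For $B=\{j\}$, the expectation $\E\,\mathsf{cov}(B)$ is the usual coverage probability.

\section{Method}

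We set aside a \emph{calibration sample} of at most $\varepsilon_nn$ observations, where $\varepsilon_n\to0$. The rest is the \emph{main sample}. From the main sample, the user computes any estimator $\hat\bbeta$ with $\|\hat\bbeta\|\le K$ and any partition of $[p]$ into blocks of size at least $s_n$. The norm bound can be enforced by projection. The calibration has three steps:
\begin{enumerate}
\item build two independent estimators of $\bbeta$ that are noisy but nearly unbiased;
\item use them to estimate the trigonometric moments of the errors $\xi_j=\sqrt n(\beta_j-\hat\beta_j)$ in each block;
\item choose the shortest interval of estimated mass $1-\alpha$.
\end{enumerate}

\subsection{Nearly Unbiased Estimator for the Coefficient Vector}

Let $Q(x)=\sum_{k=0}^da_kx^k$ be a polynomial that approximates $g$, and let $h>0$ be a step size. Start from $\tilde\bbeta^{(0)}=\bm0$. Given independent copies $\tilde\bbeta_0,\dots,\tilde\bbeta_d$ of $\tilde\bbeta^{(t)}$, computed on disjoint subsamples, and $m$ further observations, define
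\begin{equation}\label{eq:rec}
\tilde\bbeta^{(t+1)}=\tilde\bbeta_0+\frac hm\sum_{i=1}^m\bX_i\Bigl(Y_i-\sum_{k=0}^da_k\prod_{l=1}^k\bX_i^\top\tilde\bbeta_l\Bigr).
\end{equation}
We stop at a depth $t_*$ and write $\tilde\bbeta=\tilde\bbeta^{(t_*)}$. This uses at most $m(d+2)^{t_*}$ observations. Because the copies are independent, the means of the iterates follow gradient descent on the population surrogate loss of \cite{SUI}, with $Q$ in place of $g$.

\subsection{Moment-Based Estimation of the Error Distribution}

Compute two independent copies $\tilde\bbeta',\tilde\bbeta''$ from the calibration sample. With a clipping level $T$, set
\begin{equation}\label{eq:Z}
Z_j(\omega)=e^{\ii\omega x_j}\cosh(\omega[y_j]_T),\qquad
x_j=\frac{\sqrt n}2(\tilde\beta_j'+\tilde\beta_j''),\quad y_j=\frac{\sqrt n}2(\tilde\beta_j'-\tilde\beta_j'').
\end{equation}
For Gaussian noise and $T=\infty$, the hyperbolic cosine exactly cancels the damping of $\E e^{\ii\omega x_j}$, whatever the variance. So $Z_j(\omega)$ serves as an estimate of $e^{\ii\omega\theta_j}$. The trigonometric moments of the errors in a block, and their estimates, are
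\[
\chi_B(\omega)=\frac1{|B|}\sum_{j\in B}e^{\ii\omega\xi_j},\qquad
\hat\chi_B(\omega)=\frac1{|B|}\sum_{j\in B}e^{-\ii\omega\sqrt n\hat\beta_j}Z_j(\omega).
\]

\subsection{Confidence Interval}

Put $\eta=\varepsilon_n^{1/4}$ and
\begin{equation}\label{eq:fhat}
\hat f_B(x)=\frac1{2\pi}\operatorname{Re}\int(1-\eta|\omega|)_+\,e^{-\ii\omega x}\,\hat\chi_B(\omega)\,\dd\omega.
\end{equation}
Let $\hat J_B$ be the shortest closed interval $J\subset[-1/\eta,1/\eta]$ with $\int_J\hat f_B\ge1-\alpha$. Take the leftmost one in case of ties, and $[-1/\eta,1/\eta]$ if there is none. Draw $U_1,\dots,U_p$ independently from the density $(1-\cos u)/(\pi u^2)$, whose characteristic function is $(1-|\omega|)_+$. Our interval is
\begin{equation}\label{eq:CI}
\CI_j=\hat\beta_j+n^{-1/2}\bigl(\hat J_B+\eta U_j\bigr),\qquad j\in B.
\end{equation}
The vanishing shift $\eta U_j$ breaks ties among the errors. It makes the coverage exact even for sparse $\bbeta$ and $\hat\bbeta$.

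\section{Theory}

\subsection{Asymptotic Normality of the Nearly Unbiased Estimator}

\begin{proposition}\label{prop:pilot}
Fix $\delta,\rho\in(0,1)$. There are $Q,h,t_*$, depending only on $(g,K,\delta)$, such that $\tilde\bbeta$ with $m=\lfloor\rho n/(d+2)^{t_*}\rfloor$ has a decomposition $\tilde\bbeta=\bb+\bv+\br$ with the following properties, uniformly over $\cP_n$.
\begin{itemize}
\item[(i)] The vector $\bb$ is deterministic and $\|\bb-\bbeta\|\le\delta$.
\item[(ii)] $\E\|\br\|^2\to0$.
\item[(iii)] There are deterministic matrices $\bm0\preceq\bGamma\preceq C\bI$, with $C=C(g,K,\delta,\rho)$, such that for every $R<\infty$,
\[
\sup_{\|\bw\|\le R}\bigl|\E\exp(\ii\sqrt n\,\bw^\top\bv)-\exp(-\bw^\top\bGamma\bw/2)\bigr|\to0.
\]
\end{itemize}
\end{proposition}

By (i), the bias of a typical coordinate is $O(\delta n^{-1/2})$. The variance bound $C$ grows as $\delta\downarrow0$, so $\tilde\bbeta$ is a poor center for an interval. We use it only inside block averages, where its noise cancels.

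\subsection{Consistency of the Moment-Based Estimator}

\begin{theorem}\label{thm:moment}
Let $s_n\to\infty$. There are $\varepsilon_n\to0$ and tuning parameters $(Q,h,t_*,m,T)$, depending only on $n$, $g$, $K$ and the sequence $(s_n)$, such that the following holds for all large $n$. The statistics \eqref{eq:Z} use at most $\varepsilon_nn$ observations, and
\begin{equation}\label{eq:moment}
\E\Av\Bigl|\frac1{|B|}\sum_{j\in B}c_j\bigl(Z_j(\omega)-e^{\ii\omega\theta_j}\bigr)\Bigr|\le\varepsilon_n
\end{equation}
for every law in $\cP_n$ and every $|\omega|\le1/\varepsilon_n$. Here the partition, with blocks of size at least $s_n$, and the complex weights $|c_j|\le1$ are arbitrary functions of the main sample.
\end{theorem}

We use this tuning from now on.

\subsection{Asymptotic Validity of the Confidence Interval}

Let $\ell_B(a)$ be the length of the shortest interval containing at least a fraction $a$ of the errors $(\xi_j)_{j\in B}$. An oracle that knows $\bbeta$ needs length $\ell_B(a)/\sqrt n$ to reach coverage $a$ in $B$ with intervals of the form $\hat\beta_j+J/\sqrt n$.

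\begin{theorem}\label{thm:CI}
Let Assumption \ref{asmp} hold and $s_n\to\infty$. Uniformly over $\cP_n$, over the estimator $\hat\bbeta$ and over the partition, the intervals \eqref{eq:CI} satisfy
\begin{align}
\E\Av\bigl|\mathsf{cov}(B)-(1-\alpha)\bigr|&\to0,\label{eq:cover}\\
\E\Av\bigl(|\hat J_B|-\ell_B(1-\alpha+4\sqrt\eta)\bigr)_+&\to0.\label{eq:oracle}
\end{align}
In particular, their average length is $O(n^{-1/2})$:
\begin{equation}\label{eq:length}
\E\,\frac1p\sum_{j=1}^p\sqrt n\,|\CI_j|\le\sqrt{8K/\alpha}\;\E\|\hat\bbeta-\bbeta\|+o(1).
\end{equation}
\end{theorem}

No SE system is solved, and $\hat\bbeta$ need not have a limiting distribution. Where \eqref{eq:SUI} is valid, this generality costs nothing to first order.

\begin{corollary}\label{cor:iso}
Suppose that the hypotheses of Section \ref{sec:SUI} also hold. Use the single block $[p]$, and let $\hat\bbeta$ be $\hat\bbeta^\lambda/\hat\mu$ projected onto the ball of radius $K$, where $K$ exceeds the limit of $\|\hat\bbeta^\lambda\|/\hat\mu$. Then, for each $j$, the endpoints of $\CI_j$ differ by $o_p(n^{-1/2})$ from those of \eqref{eq:SUI} computed on the main sample. Consequently $\pr(\beta_j\in\CI_j)\to1-\alpha$ whenever $\sqrt n\beta_j=O(1)$.
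\end{corollary}

Data-dependent blocks give inference after selection. Rank the coordinates by any statistic of the main sample, and call a set of top-ranked coordinates a \emph{top set}. Cut the ranking into consecutive blocks with sizes between $\sqrt p$ and $3\sqrt p$, and let $S_k$ be the union of the first $k$ blocks. Define
\[
\FDP(S)=\frac{|\{j\in S:\beta_j=0\}|}{|S|\vee1},\qquad
\hat V(S)=\sum_{j\in S}\operatorname{Re}\int\eta(1-\eta|\omega|)_+Z_j(\omega)\,\dd\omega.
\]
For $q\in(0,1)$, let $\hat S$ be the largest $S_k$ with $\hat V(S_k)+\sqrt{\varepsilon_n}\,p\le q|S_k|$, or the empty set if there is none.

\begin{corollary}\label{cor:FDP}
Take $s_n=\sqrt{n/K}$ and fix $c>0$. The following hold uniformly over $\cP_n$.
\begin{itemize}
\item[(i)] The maximum of $|\mathsf{cov}(S)-(1-\alpha)|$ over top sets with $|S|\ge cp$ tends to zero in probability.
\item[(ii)] $\pr(\FDP(\hat S)\le q)\to1$.
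\item[(iii)] Suppose that $|\theta_j|\ge c$ for every nonzero coefficient. With probability tending to one, $|S\setminus\hat S|\le3\sqrt p$ for every top set $S$ with $|S|\ge cp$ and $\FDP(S)\le q-c$.
\end{itemize}
\end{corollary}

\subsection{Necessity of Diverging Blocks}

For the lower bound, let $Y\mid\bX$ have mean $g(\bX^\top\bbeta)$ and be Bernoulli, Poisson, or Gaussian with a known positive variance. Assume (A3), and that $g$ and $g'$ are Lipschitz. Linear, logistic and probit regression are included, and so are asymmetric links. Let $\cG_n(\delta)$ be the set of these models with $\bX\sim\cN(\bm0,\bSigma)$, $\|\bSigma-\bI\|\le\delta$ and $\|\bbeta\|\le1$.

\begin{theorem}\label{thm:lower}
Let $p/n\to\kappa>1$, and fix $\delta\in(0,1/2)$ and $s,L<\infty$. There are $\epsilon_0>0$ and $H<\infty$ such that the following holds for all large $n$. Take any deterministic partition into blocks of size at most $s$, and any possibly randomized intervals $I_1,\dots,I_p$ with
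\begin{equation}\label{eq:L}
\sup_{\cG_n(\delta)}\E\,\frac1p\sum_{j=1}^p\sqrt n\,|I_j|\le L.
\end{equation}
Then, for some model in $\cG_n(\delta)$, at least $\epsilon_0p$ coordinates lie in blocks $B$ with
\begin{equation}\label{eq:bad}
\frac1{|B|}\sum_{j\in B}\pr\bigl(\beta_j\in I_j\ \text{ or }\ \sqrt n|\beta_j|>H\bigr)\le\frac12+\delta.
\end{equation}
\end{theorem}

In \eqref{eq:bad} large coefficients are counted as covered. The failure therefore occurs among coefficients of size $O(n^{-1/2})$, which are those treated in \cite{SUI}.

Theorems \ref{thm:CI} and \ref{thm:lower} give a dichotomy. Let $\kappa>1$ and $\alpha<1/2$, and consider deterministic blocks with sizes between $s_n$ and $2s_n$. \emph{Intervals that satisfy \eqref{eq:L} for some $L$, and have $\Av|\E\,\mathsf{cov}(B)-(1-\alpha)|\to0$ uniformly over $\cG_n(\delta)$, exist if and only if $s_n\to\infty$.} Indeed, $\cG_n(\delta)\subset\cP_n$ for large $K$, and Theorem \ref{thm:lower} applies along any subsequence on which $s_n$ is bounded.

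\section{Conclusion}

With more coefficients than observations and an unknown covariance, exact coverage on the $n^{-1/2}$ scale is possible after averaging over any diverging number of coordinates, and impossible for a bounded number. The method has limitations. The sequence $\varepsilon_n$ comes from a diagonal argument, so we give no convergence rate and make no claim about moderate sample sizes. We also need a bounded condition number, which the result of \cite{SUI} for $\kappa<1$ does not require.

\appendix

\section{Proofs of Main Results}

The standard facts (F1)--(F4) are stated in Appendix \ref{sec:lemmas}.

\begin{proof}[Proof of Proposition \ref{prop:pilot}]
Constants depend only on $(g,K,\delta,\rho)$, and all limits are uniform over $\cP_n$.

\textbf{Step 1: The mean.} For $\|\bb-\bbeta\|\le K+1$, set
\[
\bm H_{\bb}=\E\Bigl[\bX\bX^\top\int_0^1g'\bigl(\bX^\top\bbeta+x\bX^\top(\bb-\bbeta)\bigr)\dd x\Bigr].
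\]
By (A1) and (A3), $\bm H_{\bb}\preceq C_0\bI$. For $R$ large in terms of $K$, the event $\{|\bX^\top\bb|\vee|\bX^\top\bbeta|>R\}$ contributes at most $1/(2K)$ to $\E(\bw^\top\bX)^2$, for every unit $\bw$. Hence $\bm H_{\bb}\succeq c_0\bI$ with $c_0=\inf_{|x|\le R}g'(x)/(2K)$. Take $h=1/C_0$.

With $a=1/\{2K(2K+1)^2\}$ we have $\E e^{2a(\bX^\top\bb)^2}\le2$. By (F1) and the Cauchy--Schwarz inequality, we can choose $Q$ so that $\|\E[\bX(g-Q)(\bX^\top\bb)]\|\le c_0\delta/2$ for all such $\bb$. By independence of the copies in \eqref{eq:rec}, the means $\bb_t=\E\tilde\bbeta^{(t)}$ satisfy
\[
\bb_{t+1}-\bbeta=(\bI-h\bm H_{\bb_t})(\bb_t-\bbeta)+h\,\E[\bX(g-Q)(\bX^\top\bb_t)].
\]
Induction gives $\|\bb_t-\bbeta\|\le(1-hc_0)^tK+\delta/2\le K+1$. A large $t_*$ yields (i).

\textbf{Step 2: Expansion.} We prove three claims by induction on $t\le t_*$:
\begin{itemize}
\item[(a)] $\E\|\tilde\bbeta^{(t)}\|^3\le C$;
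\item[(b)] $\Cov(\tilde\bbeta^{(t)})\preceq(C/n)\bI$;
\item[(c)] $\tilde\bbeta^{(t)}-\bb_t=\bv+\br$, with (ii) and (iii).
\end{itemize}
They are trivial for $t=0$. Assume them for $t$. Write $\bb=\bb_t$, $\bm\Lambda=\Cov(\tilde\bbeta^{(t)})$ and $\bu_l=\tilde\bbeta_l-\bb=\bv_l+\br_l$. Let $\cF$ be generated by the observations used in $\tilde\bbeta_0,\dots,\tilde\bbeta_d$. Let $(\bX,Y)$ and $(\bX',Y')$ be two fresh observations. The bracket in \eqref{eq:rec}, evaluated at $(\bX,Y)$, equals
\[
\psi=Y-Q(\bX^\top\bb)-\sum_{\emptyset\ne S\subset[d]}Q_S(\bX^\top\bb)\prod_{l\in S}\bX^\top\bu_l,\qquad Q_S(x)=\sum_{k\ge\max S}a_kx^{k-|S|}.
\]
Therefore
\begin{equation}\label{eq:expand}
\tilde\bbeta^{(t+1)}-\bb_{t+1}=\bu_0-h\sum_{S\ne\emptyset}\bm M_S+h\bm\Xi,
\end{equation}
where
\[
\bm M_S=\E\Bigl[\bX Q_S(\bX^\top\bb)\prod_{l\in S}\bX^\top\bu_l\Bigm|\cF\Bigr],\qquad
\bm\Xi=\frac1m\sum_{i=1}^m\bigl(\bX_i\psi_i-\E[\bX\psi\mid\cF]\bigr).
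\]

\textbf{Step 3: Moments.} Let $\|\bw\|\le1$. H\"older's inequality gives
\[
\|\bm M_S\|\le C\prod_{l\in S}\|\bu_l\|,\qquad
\E\bigl[|\bw^\top\bX\psi|^3\mid\cF\bigr]\le C\prod_{l=1}^d(1+\|\bu_l\|)^3.
\]
By independence and (a), $\E\|\bm M_S\|^3\le C$ and
\begin{equation}\label{eq:third}
\E|\bw^\top\bX\psi|^3\le C.
\end{equation}
The Marcinkiewicz--Zygmund inequality, applied given $\cF$, yields $\|\bw^\top\bm\Xi\|_{L^3}\le C/\sqrt m$. Minkowski's inequality then gives $(\E\|\bm\Xi\|^3)^{2/3}\le\sum_j\|\Xi_j\|_{L^3}^2\le Cp/m\le C$. This proves (a).

For singletons, $\bm M_{\{l\}}=\bm A_l\bu_l$ with a deterministic matrix $\|\bm A_l\|\le C$. For $|S|\ge2$, independence of the $\bu_l$ gives
\[
\E[\bm M_S\bm M_S^\top]=\E\bigl[\bX\bX'^\top Q_S(\bX^\top\bb)\,Q_S(\bX'^\top\bb)\,(\bX^\top\bm\Lambda\bX')^{|S|}\bigr].
\]
Conditioning on $\bX'$ and using (A1), we have $\|\bX^\top\bm A\bX'\|_{L^k}\le C_k\|\bm A\|\sqrt p$ for every deterministic matrix $\bm A$. By (b) and H\"older's inequality, for $|S|\ge2$,
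\begin{equation}\label{eq:MS}
\E(\bw^\top\bm M_S)^2\le Cn^{-|S|/2}\le C/n,\qquad \E\|\bm M_S\|^2\le Cn^{(1-|S|)/2}\to0.
\end{equation}
Every term of \eqref{eq:expand} thus has second moment $O(1/n)$ in the direction $\bw$. This proves (b).

\textbf{Step 4: Normal approximation.} Define
\[
\bv^+=\bv_0-h\sum_{l=1}^d\bm A_l\bv_l+h\bm\Xi,
\]
and let $\br^+$ be the rest of \eqref{eq:expand}. By (c) and \eqref{eq:MS}, $\E\|\br^+\|^2\to0$. Let $\bw$ range over a bounded set, and put $V=\Var(\bw^\top\bX\psi\mid\cF)$. We claim that
\begin{equation}\label{eq:V}
\E|V-\E V|\to0.
\end{equation}
By Step 3, $\E[\bw^\top\bX\psi\mid\cF]$ has bounded mean and variance $O(1/n)$, so its square concentrates in $L^1$. In view of \eqref{eq:third}, it remains to show that $\Var(\E[\phi\mid\cF])\to0$ for $\phi=(\bw^\top\bX\psi)^2\wedge R$ and each fixed $R$. Let $\phi'$ be the same quantity evaluated at $(\bX',Y')$. Then
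\[
\Var(\E[\phi\mid\cF])=\E\Cov(\phi,\phi'\mid\bX,Y,\bX',Y').
\]
The variable $\phi$ is a fixed bounded continuous function of the tight vector $(\bw^\top\bX,Y,\bX^\top\bb)$ and of $(\bX^\top\bu_l)_{l\le d}$. The terms $\bX^\top\br_l$ and $\bX'^\top\br_l$ vanish in $L^2$, and $\|\bX\|+\|\bX'\|=O_p(\sqrt n)$. Condition on the two fresh observations and apply (iii) to linear combinations of $\bX/\sqrt n$ and $\bX'/\sqrt n$. It follows that the pairs $(\bX^\top\bu_l,\bX'^\top\bu_l)$, which are independent over $l$, are asymptotically Gaussian with tight variances and with covariance $\bX^\top\bGamma\bX'/n=O_p(n^{-1/2})$. So the conditional covariance of $\phi$ and $\phi'$ tends to zero in probability. It is bounded, and \eqref{eq:V} follows.

Given $\cF$, Lindeberg's replacement bound yields
\[
\Bigl|\E\bigl[e^{\ii h\sqrt n\,\bw^\top\bm\Xi}\mid\cF\bigr]-e^{-h^2nV/(2m)}\Bigr|\le Cm^{-1/2}\,\E\bigl[|\bw^\top\bX\psi|^3\mid\cF\bigr].
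\]
By \eqref{eq:third} and \eqref{eq:V}, this conditional characteristic function is within $o(1)$ of $e^{-h^2n\E V/(2m)}$ in $L^1$. The vectors $\bv_l$ are independent and $\cF$-measurable. Hence $\bv^+$ satisfies (iii) with
\[
\bGamma^+=\bGamma+h^2\sum_{l=1}^d\bm A_l\bGamma\bm A_l^\top+\frac{h^2n}m\,\E\Cov(\bX\psi\mid\cF)\preceq C\bI.
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Fix an integer $k$. Apply Proposition \ref{prop:pilot} with $\rho=1/(2k)$ and $\delta=1/(4k^2\sqrt K)$, and let $C$ be its bound on $\bGamma$. Choose $T$ so that $\E[\cosh(\omega y)-\cosh(\omega[y]_T)]\le1/(4k)$ whenever $|\omega|\le k$ and $y$ is centered Gaussian with variance at most $C$. After conditioning on the main sample, the weights and the partition are deterministic. All $o(1)$ terms below are uniform in them, in $|\omega|\le k$ and over $\cP_n$.

The map $(x,y)\mapsto e^{\ii\omega x}\cosh(\omega[y]_T)$ is bounded and Lipschitz, uniformly in $|\omega|\le k$. Let $Z_j^\circ$ be \eqref{eq:Z} computed from $\bb+\bv'$ and $\bb+\bv''$. By Proposition \ref{prop:pilot}(ii),
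\[
\E\,\frac1p\sum_j|Z_j-Z_j^\circ|\le C'\sqrt{n/p}\;\E\|\br\|=o(1).
\]
By Proposition \ref{prop:pilot}(iii), any two coordinates of $\sqrt n(\bv'+\bv'')/2$ and of $\sqrt n(\bv'-\bv'')/2$ are jointly close in law to those of two independent $\cN(\bm0,\bGamma/2)$ vectors. The bounded Lipschitz distance is $o(1)$ uniformly in the two indices, because the covariances range over a compact set. Since $\E e^{\ii\omega y}\,\E\cosh(\omega y)=1$ for centered Gaussian $y$, the choice of $T$ and (F3) give
\[
\bigl|\E Z_j^\circ-e^{\ii\omega\sqrt nb_j}\bigr|\le\frac1{4k}+o(1),\qquad
|\Cov(Z_j^\circ,Z_{j'}^\circ)|\le C'|\Gamma_{jj'}|+o(1).
\]
Each row of $\bGamma$ has norm at most $C$, so $\sum_{j,j'\in B}|\Gamma_{jj'}|\le C|B|^{3/2}$. The variance of $|B|^{-1}\sum_{j\in B}c_jZ_j^\circ$ is therefore at most $CC's_n^{-1/2}+o(1)=o(1)$. Finally,
\[
\frac1p\sum_j\bigl|e^{\ii\omega\sqrt nb_j}-e^{\ii\omega\theta_j}\bigr|\le k\sqrt{n/p}\,\|\bb-\bbeta\|\le\frac1{4k}.
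\]
The left side of \eqref{eq:moment} is thus at most $1/(2k)+o(1)$. It is at most $1/k$ for all $n\ge n_k$, where $n_k$ depends only on $k$, $g$, $K$ and $(s_n)$. Take $n_k$ strictly increasing. For $n_k\le n<n_{k+1}$, use the tuning of level $k$ and set $\varepsilon_n=1/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CI}]
Let $n$ be so large that $4\sqrt\eta\le\alpha/2$. Define $f_B$ as in \eqref{eq:fhat}, with $\chi_B$ in place of $\hat\chi_B$. By Fourier inversion, $f_B$ is the average over $j\in B$ of the densities of $\xi_j-\eta U_j$ given the data. Put
\[
\Delta_B=\int_{-1/\eta}^{1/\eta}|\hat f_B-f_B|,\qquad
\tau_B=\frac{|\{j\in B:|\xi_j|>1/(2\eta)\}|}{|B|}.
\]
Theorem \ref{thm:moment} with $c_j=e^{-\ii\omega\sqrt n\hat\beta_j}$ gives $\E\Av\Delta_B\le\varepsilon_n/(\pi\eta^2)\le\eta^2$. Since $p^{-1}\sum_j\xi_j^2\le4K^3$, we also have $\Av\tau_B\le16K^3\eta^2$. Call $B$ \emph{good} if $\Delta_B\vee\tau_B\le\sqrt\eta$. By Markov's inequality,
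\begin{equation}\label{eq:good}
\E\Av\bm1\{B\text{ is not good}\}\le17K^3\eta^{3/2}.
\end{equation}

Let $B$ be good. Take an interval that attains $\ell_B(1-\alpha+4\sqrt\eta)$, intersect it with $[-1/(2\eta),1/(2\eta)]$, and extend it by $\sqrt\eta$ at both ends. Since $\pr(|\eta U_j|>\sqrt\eta)\le2\sqrt\eta$, the resulting interval has $f_B$-mass at least $1-\alpha+\sqrt\eta$. Its $\hat f_B$-mass is then at least $1-\alpha$. So the problem defining $\hat J_B$ is feasible, and
\[
|\hat J_B|\le\ell_B(1-\alpha+4\sqrt\eta)+2\sqrt\eta.
\]
On the other blocks $|\hat J_B|\le2/\eta$. With \eqref{eq:good}, this proves \eqref{eq:oracle}.

On a good block, minimality and continuity force $\int_{\hat J_B}\hat f_B=1-\alpha$. Hence $|\int_{\hat J_B}f_B-(1-\alpha)|\le\sqrt\eta$. Now $\beta_j\in\CI_j$ if and only if $\xi_j-\eta U_j\in\hat J_B$. Given the data, $\mathsf{cov}(B)$ therefore has mean $\int_{\hat J_B}f_B$ and variance at most $1/(4s_n)$. Together with \eqref{eq:good}, this proves \eqref{eq:cover}.

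Chebyshev's inequality gives $\ell_B(1-\alpha/2)^2\le(8/\alpha)|B|^{-1}\sum_{j\in B}\xi_j^2$. By Jensen's inequality, $\Av\ell_B(1-\alpha/2)\le\sqrt{8K/\alpha}\,\|\hat\bbeta-\bbeta\|$. Thus \eqref{eq:oracle} implies \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
The main sample has size $n(1-o(1))$, and the projection is inactive with probability tending to one. By Section \ref{sec:SUI}, the empirical law of the errors $\xi_j$ converges weakly in probability to $\cN(0,\sigma^2/\mu^2)$. So does the law with density $f_{[p]}$. As the limit is continuous, both convergences are uniform over intervals. By the preceding proof, $\hat J_{[p]}$ has mass $1-\alpha+o_p(1)$ under the limit law, and length at most $2z_{1-\alpha/2}\sigma/\mu+o_p(1)$. A centered Gaussian law has a unique shortest interval of mass $1-\alpha$, namely the symmetric one. The endpoints of $\hat J_{[p]}$ therefore converge in probability to $\pm z_{1-\alpha/2}\sigma/\mu$. Since $\eta U_j=o_p(1)$, the first claim follows. Slutsky's lemma gives the second.
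\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:FDP}]
Set $S_0=\emptyset$. Every top set $S$ contains some $S_k$ with $|S\setminus S_k|\le3\sqrt p$. Hence
\[
|S|\,|\mathsf{cov}(S)-(1-\alpha)|\le p\Av|\mathsf{cov}(B)-(1-\alpha)|+3\sqrt p,
\]
and (i) follows from \eqref{eq:cover}. Next, let
\[
\varphi(x)=\int\eta(1-\eta|\omega|)_+e^{\ii\omega x}\dd\omega=\Bigl(\frac{\sin(x/2\eta)}{x/2\eta}\Bigr)^2.
\]
Theorem \ref{thm:moment} with $c_j=1$ and Markov's inequality show that, with probability at least $1-\sqrt{\varepsilon_n}$,
\[
\max_k\Bigl|\hat V(S_k)-\sum_{j\in S_k}\varphi(\theta_j)\Bigr|\le\sqrt{\varepsilon_n}\,p.
\]
We work on this event. Since $\varphi\ge0$ and $\varphi(0)=1$, a nonempty $\hat S$ contains at most $\hat V(\hat S)+\sqrt{\varepsilon_n}p\le q|\hat S|$ null coordinates. This gives (ii). In (iii), $\varphi(\theta_j)\le4\eta^2/c^2$ for every nonzero coefficient. For $S_k\subset S$ as above and $n$ large,
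\[
\hat V(S_k)+\sqrt{\varepsilon_n}\,p\le(q-c)|S|+(4\eta^2/c^2+2\sqrt{\varepsilon_n})p\le q|S_k|.
\]
Hence $S_k\subset\hat S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct a prior under which a small fraction of the blocks have coefficients of order $t/\sqrt n$, while the data carry almost no information on which blocks these are.

Put $a=(1-1/\kappa)/4$, and fix $t>0$ with $L/(at)\le\delta/4$. By (F4), we can fix an integer $M\ge2$ with the following property: for $\nu=Mp$ and $\bm A\sim\mathrm{Wishart}_p(\nu,\bI)$, we have $\|\nu\bm A^{-1}-\bI\|\le\delta$ with probability tending to one. We will choose a large integer $D$, and then a small $\epsilon>0$. Constants $C$ may depend on $D$ and the fixed quantities, but not on $\epsilon$ or $n$. The constant $C_1$ depends on neither $D$ nor $\epsilon$.

\textbf{Step 1: The prior.} Let $N=\nu+n$. Give $(\bm W,\XX)\in\R^{p\times N}\times\R^{n\times p}$ the density proportional to
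\begin{equation}\label{eq:joint}
\exp\bigl\{-\|\bm W\|_F^2/2-\|\XX\bm W\|_F^2/(2\nu)\bigr\}.
\end{equation}
Given $\bm W$, the rows of the design matrix $\XX$ are i.i.d.\ $\cN(\bm0,\bSigma)$ with $\bSigma=\nu(\bm W\bm W^\top)^{-1}$. Integrating out $\XX$ multiplies the standard Gaussian density of $\bm W$ by a constant times $\det(\bm W\bm W^\top)^{-n/2}$. So \eqref{eq:joint} is integrable, and $\bm W\bm W^\top\sim\mathrm{Wishart}_p(\nu,\bI)$. Conditioning on $\XX$ instead, we find
\[
\bm W=\bm V^{1/2}\bm G,\qquad\bm V=(\bI+\XX^\top\XX/\nu)^{-1}\preceq\bI,
\]
where $\bm G$ has i.i.d.\ standard normal entries and is independent of $\XX$.

Take $D$ disjoint groups of $N_0=\lfloor N/D\rfloor$ columns, $\bm W_l=\bm V^{1/2}\bm G_l$ for $l\le D$. Independently, draw $\zeta_B\sim\mathrm{Bernoulli}(\epsilon)$ for each block, and set $\zeta_j=\zeta_B$ for $j\in B$. Define
\[
\bm F=\prod_{l=1}^D\frac{\bm W_l\bm W_l^\top}{N_0},\qquad\bbeta=\frac t{\sqrt n}\bm F\bzeta,
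\]
and generate $\bm Y$ from the GLM. Given $(\bm W,\bzeta)$, the data follow the model $(\bSigma,\bbeta)$. We have $\E[\bm F\mid\XX]=\bm V^D$. Since $x(1+x)^{-2D}\le1/(2D)$ for $x\ge0$,
\begin{equation}\label{eq:VD}
\|\XX\bm V^{1/2}\|^2\le\nu,\qquad\|\XX\bm V^D\|^2\le\frac\nu{2D},\qquad\bm P\preceq\bm V^D\preceq\bI,
\end{equation}
where $\bm P$ is the orthogonal projection onto the kernel of $\XX$.

\textbf{Step 2: Truncation.} Project $\bm G$, in the Frobenius norm, onto the convex set $\{\max_l\|\bm G_l\|\le2(\sqrt p+\sqrt{N_0})\}$. Let $\bar{\bm F}$ be $\bm F$ evaluated at this projection. The projection is $1$-Lipschitz. By telescoping the product, for fixed $\XX$ the map $\bm G\mapsto\bm V^{-1/2}\bar{\bm F}$ is bounded by $C$ and is $C/\sqrt n$-Lipschitz from the Frobenius norm to the operator norm. By (F4), uniformly in $\XX$,
\begin{equation}\label{eq:trunc}
\pr(\bar{\bm F}\ne\bm F\mid\XX)\to0,\qquad\E\bigl[\|\bm V^{-1/2}(\bar{\bm F}-\bm F)\|^2\mid\XX\bigr]\to0.
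\end{equation}
Also $\|\bzeta\|^2\le2\epsilon p$ with probability tending to one. For small $\epsilon$, the model therefore lies in $\cG_n(\delta)$ with probability tending to one. Set
\[
\bm S=tn^{-1/2}\,\XX\bar{\bm F}\bzeta\;\bm1\{\|\bzeta\|^2\le2\epsilon p\},
\]
and generate $\bar{\bm Y}$ with linear predictor $\bm S$. We can couple it with $\bm Y$ so that $\pr(\bar{\bm Y}\ne\bm Y)\to0$.

\textbf{Step 3: Information about $\bzeta$.} Condition on $(\XX,\bzeta)$. By \eqref{eq:VD} and Step 2, $\bm S$ is a $C\sqrt\epsilon$-Lipschitz function of $\bm G$, and
\[
\|\E\bm S\|^2\le t^2\epsilon p\,\{M\kappa/D+o(1)\}.
\]
Let $f_x$ be the density of the response at linear predictor $x$, and let $v_0>0$ be its variance at $x=0$. Direct computation in each of the three families gives
\[
\int\frac{f_xf_{x'}}{f_0}\le\exp\Bigl\{\frac{(g(x)-g(0))(g(x')-g(0))}{v_0}\Bigr\}.
\]
Put $\bm T=(g(\bm S)-g(0))/\sqrt{v_0}$, coordinatewise. This vector is also $C\sqrt\epsilon$-Lipschitz in $\bm G$. Since $g'$ is Lipschitz, (F2) gives $|\E g(S_i)-g(\E S_i)|\le C\Var(S_i)\le C\epsilon$. Since $g$ is Lipschitz, $\|\E\bm T\|^2\le C_1\|\E\bm S\|^2+Cn\epsilon^2$. Let $\bm T'$ be a conditionally independent copy of $\bm T$. For small $\epsilon$, the inequality $\mathrm{KL}\le\log(1+\chi^2)$ and Lemma \ref{lem:overlap} give
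\[
\mathrm{KL}\bigl(\mathcal L(\bar{\bm Y}\mid\XX,\bzeta)\,\big\|\,f_0^{\otimes n}\bigr)\le\log\E e^{\bm T^\top\bm T'}\le\epsilon p\,\{C_1/D+C\epsilon+o(1)\}.
\]

Now remove the conditioning. As $\XX$ and $\bzeta$ are independent, the last expression also bounds the mutual information $\mathsf I(\bzeta;\XX,\bar{\bm Y})$. Let $d_B$ be the total variation distance between the law of $(\XX,\bar{\bm Y})$ and its conditional law given $\zeta_B=1$. Independence of the $\zeta_B$ and Pinsker's inequality give
\[
\mathsf I(\bzeta;\XX,\bar{\bm Y})\ge\sum_B\mathsf I(\zeta_B;\XX,\bar{\bm Y})\ge2\epsilon\sum_Bd_B^2\ge\frac{2\epsilon p}s(\Av d_B)^2.
\]
Choose $D$ large, and then $\epsilon$ small, so that
\begin{equation}\label{eq:TV}
\Av d_B\le\delta/4+o(1).
\end{equation}
By the coupling, \eqref{eq:TV} also holds for the actual data $(\XX,\bm Y)$. Appending independent randomization does not change it.

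\textbf{Step 4: Size of the coefficients.} Write $\theta_j/t=F_{jj}\zeta_j+R_j$, where $R_j=\sum_{k\ne j}F_{jk}\zeta_k$. The density \eqref{eq:joint} is invariant under $(\bm W,\XX)\mapsto(\bm O\bm W,\XX\bm O^\top)$ for orthogonal $\bm O$. So the law of $\bm F$ is invariant under orthogonal conjugation, and
\[
\E[R_j^2\mid\zeta_j]\le\frac{\E\|\bm F\|^2\,(\epsilon p+s)}{p-1}\le C\epsilon+o(1).
\]
By the same invariance, $P_{jj}\sim\mathrm{Beta}((p-n)/2,n/2)$, which converges in probability to $4a$. By Step 2 and (F2), $\Var(F_{jj}\mid\XX)\to0$. Hence \eqref{eq:VD} gives $\pr(3a\le F_{jj}\le3/2)\to1$. Decreasing $\epsilon$ if necessary, we obtain, uniformly in $j$,
\begin{equation}\label{eq:size}
\pr(|\theta_j|>at)\le\frac\delta4+o(1),\qquad
\pr\bigl(\theta_j\notin[2at,2t]\bigm|\zeta_j=1\bigr)\le\frac\delta4+o(1).
\end{equation}

\textbf{Step 5: Conclusion.} Set $H=2t$ and $\epsilon_0=\epsilon\delta/4$. Let $A_j$ be the event in \eqref{eq:bad}, and let $E_j$ be the observable event that $\sqrt nI_j$ meets $[2at,\infty)$. For $j\in B$, \eqref{eq:size} gives
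\begin{align*}
\pr(A_j\mid\zeta_j=1)&\le\pr(E_j)+d_B+\delta/4+o(1),\\
\pr(A_j)&\le1-\pr(E_j)+\pr(\sqrt n|I_j|\ge at)+\delta/4+o(1).
\end{align*}
Add these bounds and average over $j$. By \eqref{eq:L}, the choice of $t$ and \eqref{eq:TV},
\begin{equation}\label{eq:final}
\frac1p\sum_j\pr(A_j)+\frac1p\sum_j\pr(A_j\mid\zeta_j=1)\le1+\delta+o(1).
\end{equation}
Suppose that, for every model in $\cG_n(\delta)$, fewer than $\epsilon_0p$ coordinates lie in blocks satisfying \eqref{eq:bad}. Condition on $(\bm W,\bzeta)$, and recall that $\bzeta$ is constant on blocks. The two averages in \eqref{eq:final} are then at least $(\frac12+\delta)(1-\epsilon_0)-o(1)$ and $(\frac12+\delta)(\epsilon-\epsilon_0)/\epsilon-o(1)$, respectively. Their sum is at least $1+3\delta/2-o(1)$. All $o(1)$ terms are uniform over the partition and the intervals, so this contradicts \eqref{eq:final} for large $n$.
\end{proof}

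\section{Technical Lemmas}\label{sec:lemmas}

We used the following classical facts.
\begin{itemize}
\item[(F1)] Let $a>0$, and let $f$ be continuous with $f(x)e^{-ax^2}\to0$ as $|x|\to\infty$. For every $\epsilon>0$ there is a polynomial $Q$ with $|f(x)-Q(x)|\le\epsilon e^{ax^2}$ on $\R$ \cite{Lub}.
\item[(F2)] If $\bm G$ is standard Gaussian and $f$ is real and $L$-Lipschitz, then $\Var f(\bm G)\le L^2$ and $\E e^{f(\bm G)-\E f(\bm G)}\le e^{L^2/2}$ \cite{BLM}.
\item[(F3)] Let $\bm G_1,\bm G_2$ be jointly Gaussian with cross-covariance matrix $\bm C$. If $f_1,f_2$ are real with Lipschitz constants $L_1,L_2$, then $|\Cov(f_1(\bm G_1),f_2(\bm G_2))|\le L_1L_2\|\bm C\|$. This follows from the Gaussian interpolation formula for covariances.
\item[(F4)] For a standard Gaussian $k\times l$ matrix with $k\le l$, all singular values lie in $[\sqrt l-\sqrt k-x,\sqrt l+\sqrt k+x]$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}.
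\end{itemize}

\begin{lemma}\label{lem:overlap}
Let $\bm T\in\R^n$ be an $L$-Lipschitz function of a standard Gaussian vector, with $L^2\le1/2$, and let $\bm T'$ be an independent copy. Then $\log\E e^{\bm T^\top\bm T'}\le2\|\E\bm T\|^2+2nL^4$.
\end{lemma}

\begin{proof}
Let $\bm m=\E\bm T$, and let $\bm z\sim\cN(\bm0,\bI_n)$ be independent of $\bm T$. Apply (F2) first to $\bm T'$ and then to $\bm T$:
\begin{align*}
\E e^{\bm T^\top\bm T'}&\le\E e^{\bm T^\top\bm m+L^2\|\bm T\|^2/2}=\E e^{\bm T^\top(\bm m+L\bm z)}\\
&\le\E\exp\bigl\{(1+L^2)\|\bm m\|^2+L\bm m^\top\bm z+L^4\|\bm z\|^2\bigr\}\\
&=(1-2L^4)^{-n/2}\exp\Bigl\{\Bigl(1+L^2+\frac{L^2}{2(1-2L^4)}\Bigr)\|\bm m\|^2\Bigr\}.
\end{align*}
The claim follows from $L^2\le1/2$ and $-\log(1-x)\le2x$ on $[0,1/2]$.
\end{proof}

\begin{thebibliography}{DLXL23}

\bibitem[AKP22]{AKP} T.~B. Armstrong, M.~Koles\'ar and M.~Plagborg-M{\o}ller. Robust empirical Bayes confidence intervals. \emph{Econometrica} 90, 2022.

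\bibitem[Bel25]{Bellec} P.~C. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. \emph{Ann. Statist.}, 2025. arXiv:2204.06990.

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[CFJL18]{CFJL} E.~Cand\`es, Y.~Fan, L.~Janson and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 2018.

\bibitem[CLM24]{CLM} X.~Chen, L.~Liu and R.~Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\bibitem[DLXL23]{DLXL} C.~Dai, B.~Lin, X.~Xing and J.~S. Liu. A scale-free approach for false discovery rate control in generalized linear models. \emph{J. Amer. Statist. Assoc.} 118, 2023.

\bibitem[DS01]{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

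\bibitem[ECF26]{ECF} Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates. arXiv:2612.26386.

\bibitem[IS03]{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[KL23]{KL} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

\bibitem[KV18]{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem[Lou26]{Louart} C.~Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.

\bibitem[LS23]{LS} Y.~Li and P.~Sur. Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. Preprint, 2023.

\bibitem[Lu26]{Lu} J.~Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

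\bibitem[Lub07]{Lub} D.~S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. \emph{Surv. Approx. Theory} 3, 2007.

\bibitem[MS11]{MS} J.~McIntyre and L.~A. Stefanski. Density estimation with replicate heteroscedastic measurements. \emph{Ann. Inst. Statist. Math.} 63, 2011.

\bibitem[Nyc88]{Nychka} D.~Nychka. Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.} 83, 1988.

\bibitem[SC19]{SC} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.

\bibitem[SND05]{SND} L.~A. Stefanski, S.~J. Novick and V.~Devanarayan. Estimating a nonlinear function of a normal mean. \emph{Biometrika} 92, 2005.

\bibitem[SUI23]{SUI} K.~Sawaya, Y.~Uematsu and M.~Imaizumi. Moment-based adjustments of statistical inference in high-dimensional generalized linear models. arXiv:2305.17731.

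\bibitem[ZSC22]{ZSC} Q.~Zhao, P.~Sur and E.~J. Cand\`es. The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28, 2022.

\end{thebibliography}

\end{document}
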